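# Subspace Segmentation by Nonconvex Low Rank Representation With Corrupted Samples: Exact Recovery and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies low rank representation in which the rank is replaced by a quasi-rank function $\sum_i p(\sigma_i)$ and corrupted samples are charged by their number. The penalty $p$ is any nonzero nondecreasing function with $p(0)=0$ for which $f(x)=p(\sqrt x)$ is concave. Li et al. solved the problem for clean data and concave $p$, and we extend their theorem to data with outlying samples. An optimal solution is always obtained by setting some columns of the shape interaction matrix to zero. If the trade-off parameter lies in an explicit interval determined by the data, these columns are exactly the outliers, and for independent subspaces the projector onto the row space of this solution is block-diagonal. For Schatten-$q$ penalties the interval is exact in the worst case and widens as $q$ decreases. We then classify the penalties by computational complexity. If $-f'$ is operator monotone on $(0,1)$ and $f$ can be evaluated efficiently, the problem can be solved globally to any accuracy in polynomial time. For every other penalty in the class and every sufficiently small trade-off parameter, approximation within some constant factor is NP-hard. Thus the Schatten and logarithmic penalties are tractable, while the fraction function gives an NP-hard problem.

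**INDEX TERMS** Complexity dichotomy, low rank representation, operator monotone function, outlier detection, quasi-rank function, submodular minimization, subspace segmentation.

## I. INTRODUCTION

Collections of face images, motion trajectories and other high dimensional data are often well described by several subspaces of low dimension. Subspace segmentation asks which samples share a subspace. In practice, some samples belong to none of the subspaces and have to be identified as well.

A widely used approach expresses the data through themselves and passes the coefficients to spectral clustering. Examples are sparse subspace clustering [8], low rank representation (LRR) [14] and low rank subspace clustering [20]. Many variants replace the nuclear norm of LRR by a nonconvex function of the singular values [11], [23]. Li et al. [13, Theorem 2] justified this for clean data. Every concave quasi-rank function is minimized by the shape interaction matrix, which has the lowest rank and is block-diagonal for independent subspaces.

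On clean data, then, all these penalties share one solution. Two questions remain. Does the theorem survive when some samples are corrupted? If so, for which penalties can the global optimum still be computed?

We answer both questions for the model in which the error term counts the corrupted samples. First, we reduce this model, for arbitrary data, to the choice of a set of samples (Theorem 1). The theorem of [13] is the case of a large trade-off parameter. Second, we give explicit intervals of the parameter for which the chosen samples are exactly the inliers (Theorem 2). One interval serves all penalties in our class. A wider one, exact in the worst case, serves the Schatten and logarithmic penalties. Finally, we prove a dichotomy for the whole class (Theorem 3). The problem is a submodular minimization when an associated derivative is operator monotone, and otherwise it is NP-hard for every small trade-off parameter. No smoothness is assumed. All results concern corruption of whole samples; entrywise gross errors are not treated.

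Section II reviews earlier work, and Section III collects the matrix inequalities. Section IV derives the form of the solution. Section V proves exact recovery, and Section VI proves the dichotomy. Section VII classifies the usual penalties, and Section VIII concludes.

## II. RELATED WORK

Let $X=(x_1,\dots,x_N)\in\mathbb R^{m\times N}$ be nonzero, with compact singular value decomposition $U_1\Sigma V_1^\top$. Its shape interaction matrix is
$$\Pi=\Pi(X)=X^+X=V_1V_1^\top .$$
For $T\subseteq[N]=\{1,\dots,N\}$, we write $X_T$ for the column submatrix, $\Pi[T]$ for the principal submatrix, and $D_T$ for the diagonal indicator matrix of $T$. The spectral norm is $\|\cdot\|$, and $\|E\|_{2,0}$ is the number of nonzero columns of $E$.

### A. LOW RANK REPRESENTATION WITH CLEAN DATA

With $\mathcal P(C)=\sum_ip(\sigma_i(C))$, the clean model is
$$\min_C\ \mathcal P(C)\quad s.t.\quad X=XC. \tag{II.1}$$
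The optimality of $\Pi$ was proved in [14] for the nuclear norm, in [21] for the rank and all unitarily invariant norms, and in [13] for continuous nondecreasing concave $p$. Its block-diagonal structure for independent subspaces goes back to [6]. General sufficient conditions for block-diagonal solutions on clean data appear in [16].

### B. LOW RANK REPRESENTATION WITH CORRUPTED SAMPLES

We study the model
$$\min_{C,E}\ \mathcal P(C)+\lambda\|E\|_{2,0}\quad s.t.\quad X=XC+E, \tag{II.2}$$
where $\lambda>0$. Its standard convex surrogate uses the nuclear norm and the sum of the column norms of $E$. The surrogate is known to tolerate an outlier fraction of order $1/(\mu r)$, where $r$ and $\mu$ are the rank and coherence of the clean data and the constant depends on the conditioning of $X$ [14], [15]. Reductions among related models are given in [22].

For the rank function, the problem is close to robust subspace recovery. Hardt and Moitra [10] recover an $r$-dimensional subspace from data in general position when the inlier fraction exceeds $r/m$. They use submodularity of the rank in their deterministic algorithm, and they give evidence that this threshold is a computational barrier. Lerman and Zhang [12] analyze Tyler's estimator at the same threshold. Rahmani and Li [17] detect outliers from the diagonal of $\Pi$. Corollary 2 below shows that (II.2) reaches the threshold of [10] for balanced data; the threshold itself is theirs.

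### C. SUBMODULAR SPECTRAL FUNCTIONS

Friedland and Gaubert [9] proved that operator monotonicity of a derivative yields submodular functions of principal submatrices; see also [2]. The tractable half of our dichotomy combines their theorem with Theorem 1.

The pattern "submodular or NP-hard" is familiar from valued constraint satisfaction [5]. There, one may add cost functions on overlapping sets of variables. This is not available for the spectrum of a single matrix, so the hard half needs its own construction. We know of no earlier complexity classification of the penalties in (II.2).

## III. PROPERTIES OF THE QUASI-RANK FUNCTION

This section defines the penalties and proves the inequalities used later.

**Definition 1:** A nondecreasing function $p:[0,\infty)\to[0,\infty)$ is *admissible* if $p(0)=0$, $p(1)=1$, and $f(x)=p(\sqrt x)$ is concave. Its *quasi-rank function* is
$$\mathcal P(A)=\sum_ip(\sigma_i(A))=\operatorname{tr}f(AA^\top).$$

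The normalization $p(1)=1$ only rescales $\lambda$. Up to this normalization, every nonzero penalty of [13] is admissible. So is $t^q$ for $0\le q\le2$, where $t^0$ denotes the indicator of $t>0$ and gives the rank. An admissible $p$ is continuous on $(0,\infty)$, and $x\le f(x)\le1$ on $[0,1]$.

**Definition 2:** An admissible $p$ is *geometrically convex* if $t\mapsto p(e^t)$ is convex. It is a *Loewner penalty* if $f$ is differentiable on $(0,1)$ and $-f'$ is operator monotone there.

Recall that $g$ is operator monotone on an interval if $A\preceq B$ implies $g(A)\preceq g(B)$ for Hermitian matrices of any size with spectra in that interval. The first lemma is standard; see [4].

**Lemma 1:** Let $g$ be concave on $[0,1]$ with $g(0)=0$. Then $\operatorname{tr}g(M)$ is concave on $0\preceq M\preceq I$, and for $0\preceq Q\preceq I$,
$$\operatorname{tr}g(M^{1/2}QM^{1/2})\ge\operatorname{tr}(Q\,g(M)). \tag{III.1}$$

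*Proof:* For $\|z\|\le1$, Jensen's inequality with mass $1-\|z\|^2$ at zero gives $g(z^\top Mz)\ge z^\top g(M)z$. Hence $\operatorname{tr}g(M)$ is the minimum of $\sum_ig(u_i^\top Mu_i)$ over orthonormal bases, and is therefore concave.

Now take an orthonormal eigenbasis $(u_i)$ of $Q^{1/2}MQ^{1/2}$, which has the same eigenvalues as $M^{1/2}QM^{1/2}$. Summing the first inequality over $z=Q^{1/2}u_i$ gives (III.1). □

Geometrically convex penalties inherit two inequalities of the rank.

**Lemma 2:** Let $p$ be geometrically convex.

(1) For blocks of any compatible sizes,
$$\mathcal P\begin{pmatrix}A&B\\0&D\end{pmatrix}\ge\mathcal P(A)+\mathcal P(D).$$

(2) If $A$ is $r\times r$, $B$ has $r$ rows and $\|A\|,\|B\|\le1$, then $\mathcal P(AB)\ge\mathcal P(A)+\mathcal P(B)-r\,p(1)$.

*Proof:* Both statements hold for the rank and are linear in $p$. After subtracting $p(0+)t^0$, we may assume that $p$ is continuous.

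(1) Insert zero rows and columns to make $A$ and $D$ square, and diagonalize them by block-diagonal orthogonal factors. The whole matrix becomes triangular, and its eigenvalues $\zeta_i$ are the singular values of $A$ and $D$. Weyl's majorant theorem [3, Ch. II] states that $\sum p(|\zeta_i|)\le\sum p(\sigma_i)$ when $p(e^t)$ is nondecreasing and convex. This is the claim.

(2) Replace $B$ by $(BB^\top)^{1/2}$. By continuity, assume that $A$ and $B$ are invertible. By the Gel'fand–Naimark theorem [3, Sec. III.4], $(\log\sigma_i(AB))_i$ majorizes $(\log\sigma_i(A)+\log\sigma_{r+1-i}(B))_i$. Thus
$$\mathcal P(AB)\ge\sum_ip\big(\sigma_i(A)\sigma_{r+1-i}(B)\big).$$
Convexity of $p(e^t)$ gives $p(ab)\ge p(a)+p(b)-p(1)$ for $a,b\in(0,1]$, which completes the proof. □

The *Loewner matrix* of $g$ at distinct points $y_1,\dots,y_k$ has entries
$$L_{ij}=\frac{g(y_i)-g(y_j)}{y_i-y_j}\quad(i\ne j),\qquad L_{ii}=g'(y_i).$$

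**Lemma 3 (Loewner's Theorem):** For a real function $g$ on an open interval, the following are equivalent:

(a) $g$ is operator monotone;

(b) $g$ is $C^1$ and all its Loewner matrices are positive semidefinite;

(c) $g$ is real analytic and continues analytically to the upper half-plane with nonnegative imaginary part.

*Proof:* See [19]. □

Several common penalties are not smooth. The next lemma shows that a failure of the Loewner property can always be seen at points of second-order differentiability.

**Lemma 4:** Let $p$ be admissible but not Loewner, and let $g$ be the right derivative of $f$. There are distinct $y_1,\dots,y_k\in(0,1)$ at which $g$ is differentiable and whose Loewner matrix $L$ has a positive eigenvalue.

*Proof:* The function $g$ is nonincreasing and right-continuous, so it is differentiable almost everywhere. Suppose that all its Loewner matrices at points of differentiability are negative semidefinite. Take a smooth probability density $\phi_\delta$ supported in $(0,\delta)$, and set
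$$g_\delta(y)=\int g(y+t)\phi_\delta(t)\,dt,\qquad 0<y<1-\delta .$$
Fix distinct points $y_i$ in this interval. For almost every $t$, $g$ is differentiable at all the points $y_i+t$.

The off-diagonal entries of the Loewner matrix of $g_\delta$ at $(y_i)$ are the averages of those of $g$ at $(y_i+t)$. The difference quotients of $g$ are nonpositive, so Fatou's lemma gives
$$g_\delta'(y_i)\le\int g'(y_i+t)\phi_\delta(t)\,dt .$$
The Loewner matrix of $g_\delta$ is therefore an average of negative semidefinite matrices plus a nonpositive diagonal matrix. By Lemma 3, $-g_\delta$ is operator monotone.

Right-continuity gives $g_\delta\to g$ pointwise, so $-g$ is operator monotone on $(0,1)$. In particular $g$ is continuous, and $f'=g$. Thus $p$ is Loewner, a contradiction. □

**Lemma 5:** Fix $y_1,\dots,y_k$ and $L$ as in Lemma 4. Let $B$ be an $m\times m$ diagonal matrix with $B_{\alpha\alpha}=y_{i(\alpha)}$, and let $H$ be symmetric with $\|H\|\le t$. As $t\to0$,
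$$\operatorname{tr}f(B+H)=\operatorname{tr}f(B)+\sum_\alpha g(y_{i(\alpha)})H_{\alpha\alpha}+\frac12\sum_{\alpha,\beta}L_{i(\alpha)i(\beta)}H_{\alpha\beta}^2+m\cdot o(t^2), \tag{III.2}$$
where $o(t^2)$ is uniform in $m$, $B$ and $H$.

*Proof:* Integrating $g$ shows that
$$f(y_i+h)=f(y_i)+g(y_i)h+\tfrac12g'(y_i)h^2+o(h^2).$$
By Hermite interpolation, a fixed polynomial $\pi$ has the same expansions at $y_1,\dots,y_k$. Each eigenvalue of $B+H$ is within $t$ of some $y_i$. Replacing $f$ by $\pi$ therefore changes the left side by $m\cdot o(t^2)$ and leaves the explicit terms on the right unchanged.

It remains to check a monomial $x^n$. The terms of $\operatorname{tr}(B+H)^n$ of degrees one and two in $H$ are
$$n\operatorname{tr}(B^{n-1}H)\quad\text{and}\quad\frac12\sum_{\alpha,\beta}H_{\alpha\beta}^2\cdot n\sum_{j=0}^{n-2}B_{\alpha\alpha}^jB_{\beta\beta}^{n-2-j}.$$
The last factor is the divided difference of $nx^{n-1}$, as required. For $t\le1$, the higher terms total at most $2^nmt^3$ in absolute value. □

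## IV. LOW RANK MINIMIZATION VIA THE QUASI-RANK FUNCTION

In this section $X$ is arbitrary and $p$ is admissible. Let $W=V_1^\top=(w_1,\dots,w_N)$, so that $WW^\top=I$, and put $M_T=W_TW_T^\top$. Define
$$F(T)=\mathcal P(\Pi D_T)=\operatorname{tr}f(\Pi[T])=\operatorname{tr}f(M_T),\qquad J(T)=F(T)+\lambda(N-|T|). \tag{IV.1}$$
For $j\in T$, let
$$\ell_j(T)=w_j^\top M_T^+w_j=\min\{\|c\|^2:X_Tc=x_j\}.$$
This is the diagonal entry of $\Pi(X_T)$ belonging to $j$. It is at most one and does not increase when $T$ grows.

**Lemma 6:** If $T\subseteq T'$, then $0\le F(T')-F(T)\le\sum_{j\in T'\setminus T}\ell_j(T')$.

*Proof:* The first inequality follows from $M_T\preceq M_{T'}$. For the second, work on the range of $M_{T'}$ and put $Q=M_{T'}^{-1/2}M_TM_{T'}^{-1/2}$. By (III.1) and $f(M_{T'})\preceq I$,
$$F(T')-F(T)\le\operatorname{tr}\big((I-Q)f(M_{T'})\big)\le\operatorname{tr}(I-Q)=\sum_{j\in T'\setminus T}\ell_j(T').\qquad\square$$

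**Theorem 1:** The optimal value of (II.2) is $\min_TJ(T)$. Moreover:

(1) For every minimizer $T$ of $J$, the pair
$$C_T=V_1V_1^\top D_T,\qquad E_T=X(I-D_T) \tag{IV.2}$$
is optimal. The matrix $C_T$ has the lowest rank among all $C$ with $XCD_T=XD_T$, and $C_T^+C_T=\Pi(XD_T)$.

(2) For every optimal $(C,E)$, the set $T$ of zero columns of $E$ minimizes $J$. If $p$ is strictly increasing, then $(C,E)=(C_T,E_T)$.

(3) If $\lambda>1$, the only minimizer of $J$ is $[N]$, and $C_{[N]}=V_1V_1^\top$.

*Proof:* Let $(C,E)$ be feasible, and let $T$ be the set of zero columns of $E$. Multiplying $XCD_T=XD_T$ by $X^+$ gives $\Pi CD_T=C_T$. Since $\Pi$ and $D_T$ are orthogonal projectors,
$$\sigma_i(C)\ge\sigma_i(C_T)\quad\text{for all }i. \tag{IV.3}$$
So the objective at $(C,E)$ is at least $J(T)$. Conversely, for every $T$ the pair (IV.2) is feasible with objective at most $J(T)$. This proves the claims about the optimal value and the optimal sets.

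Inequality (IV.3) uses only $XCD_T=XD_T$, so it also gives the claim about rank. The matrices $C_T$ and $XD_T$ have the same kernel, and hence the same row projector.

If $p$ is strictly increasing, optimality forces equality in (IV.3). Then $\|C\|_F=\|\Pi CD_T\|_F$. The map $C\mapsto\Pi CD_T$ is an orthogonal projection in the Frobenius inner product, so $C=C_T$.

Finally, (3) follows from Lemma 6 and $\ell_j\le1$. □

**Remark 1:** Part (3) contains [13, Theorem 2], and the compression step is close to the argument of [21]. Uniqueness needs an assumption that is not stated in [13]. For $p(t)=\min(t,1)$ and $X=(1\ \ 1)$, the matrix with rows $(1,1)$ and $(0,0)$ also solves (II.1).

## V. SUBSPACE SEGMENTATION VIA THE QUASI-RANK FUNCTION WITH CORRUPTED SAMPLES

We now determine when the optimal set consists exactly of the clean samples. Partition $[N]$ into a nonempty inlier set $\mathcal I$ and an outlier set $\mathcal O$. Let $\mathcal U$ be the span of the inliers and $r=\dim\mathcal U$. Let $Z$ be the projection of $X_{\mathcal O}$ onto $\mathcal U^\perp$. Put
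$$\Pi^{\rm in}=\Pi(X_{\mathcal I}),\qquad\Pi^{\rm out}=\Pi(Z),$$
and denote their diagonal entries by $a_j$ and $b_j$, respectively. Define
$$\lambda_-=\max_{\emptyset\ne S\subseteq\mathcal I}\frac{r-\operatorname{tr}f(\Pi^{\rm in}[\mathcal I\setminus S])}{|S|},\qquad
\lambda_+=\min_{\emptyset\ne S\subseteq\mathcal O}\frac{\operatorname{tr}f(\Pi^{\rm out}[S])}{|S|}, \tag{V.1}$$
where a minimum over an empty set is $+\infty$.

Since $f(x)\ge x$ on $[0,1]$, we have $\lambda_-\le\max a_j$ and $\lambda_+\ge\min b_j$. These quantities are invariant under invertible linear maps of the data. They also do not involve the components of the outliers in $\mathcal U$.

**Theorem 2:** Let $p$ be admissible.

(1) If $\max_{j\in\mathcal I}a_j<\lambda<\min_{j\in\mathcal O}b_j$, then $\mathcal I$ is the unique minimizer of $J$.

(2) If $p$ is geometrically convex, the same holds whenever $\lambda_-<\lambda<\lambda_+$.

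(3) If the span of the outliers meets $\mathcal U$ only at zero, then $\mathcal I$ is the unique minimizer if and only if $\lambda_-<\lambda<\lambda_+$.

*Proof:* Let $\rho=\operatorname{rank}X$, and order the inliers first. After multiplying $W$ on the left by an orthogonal matrix, we have
$$W=\begin{pmatrix}M^{1/2}W^{\rm in}&*\\0&W^{\rm out}\end{pmatrix},$$
where $M$ is $r\times r$, $0\prec M\preceq I$, and both $W^{\rm in}$ and $W^{\rm out}$ have orthonormal rows. Their kernels are $\ker X_{\mathcal I}$ and $\{c:X_{\mathcal O}c\in\mathcal U\}=\ker Z$. Hence their row projectors are $\Pi^{\rm in}$ and $\Pi^{\rm out}$. Also $F(\mathcal I)=\operatorname{tr}f(M)$.

Fix $T$, and write $T_1=T\cap\mathcal I$ and $T_2=T\cap\mathcal O$.

(1) Put $S=\mathcal O\setminus T_2$. We have $M_S\preceq M_{\mathcal O}=\operatorname{diag}(I-M,I)$. Thus $M_S=M_{\mathcal O}^{1/2}QM_{\mathcal O}^{1/2}$ for some $0\preceq Q\preceq I$, and the lower right block of $Q$ satisfies $\operatorname{tr}Q_{22}=\sum_{j\in S}b_j$.

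The function $h(x)=f(1-x)-1$ is concave and nonpositive on $[0,1]$, with $h(0)=0$ and $h(1)=-1$. Since $M_{\mathcal I\cup T_2}=I-M_S$, Lemma 1 gives
$$\begin{aligned}
F(\mathcal I\cup T_2)&=\rho+\operatorname{tr}h(M_S)\\
&\ge\rho+\operatorname{tr}\big(Q_{11}h(I-M)\big)-\operatorname{tr}Q_{22}\\
&\ge\rho+F(\mathcal I)-r-\sum_{j\in S}b_j=F(\mathcal I)+\sum_{j\in T_2}b_j .
\end{aligned}$$
The last equality uses $\sum_{j\in\mathcal O}b_j=\rho-r$.

By Lemma 6 and $\ell_j(\mathcal I\cup T_2)\le a_j$, removing $\mathcal I\setminus T_1$ lowers $F$ by at most $\sum_{j\in\mathcal I\setminus T_1}a_j$. Therefore
$$J(T)-J(\mathcal I)\ge\sum_{j\in\mathcal I\setminus T_1}(\lambda-a_j)+\sum_{j\in T_2}(b_j-\lambda),$$
which is positive unless $T=\mathcal I$.

(2) Applying the two parts of Lemma 2 in turn gives
$$F(T)\ge\mathcal P(M^{1/2}W^{\rm in}_{T_1})+\mathcal P(W^{\rm out}_{T_2})\ge F(\mathcal I)+\mathcal P(W^{\rm in}_{T_1})-r+\mathcal P(W^{\rm out}_{T_2}).$$
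By (V.1), it follows that
$$J(T)-J(\mathcal I)\ge(\lambda-\lambda_-)|\mathcal I\setminus T_1|+(\lambda_+-\lambda)|T_2|, \tag{V.2}$$
where the last term is omitted if $T_2$ is empty. This is positive unless $T=\mathcal I$.

(3) Here $\Pi=\operatorname{diag}(\Pi^{\rm in},\Pi^{\rm out})$, so
$$F(T)=\operatorname{tr}f(\Pi^{\rm in}[T_1])+\operatorname{tr}f(\Pi^{\rm out}[T_2]).$$
This gives (V.2) directly. Conversely, comparing $\mathcal I$ with its proper subsets forces $\lambda>\lambda_-$, and comparing it with its proper supersets forces $\lambda<\lambda_+$. □

Replacing $X_{\mathcal O}$ by $Z$ leaves $\lambda_\pm$ unchanged and leads to case (3). The interval in (2) is therefore exact in the worst case over the components of the outliers in $\mathcal U$.

**Corollary 1:** Suppose that the inliers come from independent subspaces and that $\mathcal I$ is the unique minimizer of $J$. Then the nonzero columns of every optimal $E$ are exactly the outliers. The optimal solution $C=C_{\mathcal I}$ has rank $r$, and $(C^+C)_{ij}\ne0$ only if $i$ and $j$ are inliers from the same subspace.

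*Proof:* By Theorem 1, only the last statement needs proof, and $C^+C=\operatorname{diag}(\Pi^{\rm in},0)$. Independence makes $\ker X_{\mathcal I}$ the direct sum of the kernels of its blocks, so $\Pi^{\rm in}$ is block-diagonal. □

We next count the outliers that can be tolerated.

**Corollary 2:** Let the inliers come from independent subspaces $\mathcal S_l$ of dimensions $d_l\ge1$, each spanned by its $N_l>d_l$ samples. Let $s=\operatorname{rank}Z\ge1$, and put
$$\tau_-=\max_l\frac{d_l}{N_l},\qquad\tau_+=\frac{s}{|\mathcal O|}.$$

(1) For every admissible $p$, we have $\lambda_-\ge\tau_-$ and $\lambda_+\le\tau_+$.

(2) For $p=t^q$, the intervals $(\lambda_-,\lambda_+)$ are nested and grow as $q$ decreases. Suppose that any $d_l$ samples of $\mathcal S_l$, and any $s$ columns of $Z$, are linearly independent. Then each $\lambda\in(\tau_-,\tau_+)$ makes $\mathcal I$ the unique minimizer for all $q\in[0,q_0]$, where $q_0>0$ depends on $X$ and $\lambda$.

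(3) Suppose that the samples of each $\mathcal S_l$ are i.i.d. centered Gaussian with a covariance of rank $d_l$. Suppose also that the columns of $Z$ are i.i.d. centered Gaussian with a covariance of rank $s<|\mathcal O|$. Let $d_*=\min(s,\min_ld_l)$ and $0<\delta<1$. With probability at least $1-Ne^{-\delta^2d_*/12}$, the set $\mathcal I$ is the unique minimizer for all admissible $p$ and all
$$\lambda\in[(1+\delta)\tau_-,\ (1-\delta)\tau_+].$$

*Proof:* (1) In (V.1), take $S$ to be a whole cluster and $S=\mathcal O$, respectively.

(2) For $x\in[0,1]$, the value $x^{q/2}$ increases to the indicator of $x>0$ as $q\downarrow0$. It therefore suffices to show that $\lambda_\pm=\tau_\pm$ for the rank. Deleting $t$ samples of $\mathcal S_l$ lowers the rank by $\max(0,d_l-N_l+t)\le td_l/N_l$. Any $t$ columns of $Z$ have rank $\min(t,s)\ge ts/|\mathcal O|$. Together with (1), this proves the claim.

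(3) The blocks of $\Pi^{\rm in}$ and the matrix $\Pi^{\rm out}$ project onto uniformly random subspaces. Consider a diagonal entry of such a projector of rank $d$ in dimension $n$. By [7, Lemma 2.2], it is at least $(1+\delta)d/n$ with probability at most $e^{-d\delta^2/12}$. The same bound holds for the event that it is at most $(1-\delta)d/n$. A union bound and Theorem 2(1) finish the proof. □

**Remark 2:** If $s=m-r$ and the ratios $d_l/N_l$ are equal, then $\tau_-<\tau_+$ means that the outlier fraction is below $1-r/m$, as in [10].

For arbitrary outliers outside $\mathcal U$, the rank gives $\lambda_+\ge1/|\mathcal O|$. Write $\max a_j=\mu r/|\mathcal I|$. Then the interval is nonempty for all sufficiently small $q$ whenever $|\mathcal O|<|\mathcal I|/(\mu r)$. This is the order obtained in [15], with constant one and no conditioning factor in the bound on $|\mathcal O|$.

**Remark 3:** Continuous penalties are also stable. Suppose that perturbed data have shape interaction matrix $\widetilde\Pi$ with $\|\widetilde\Pi-\Pi\|\le\delta<1$. The two projectors have the same rank $\rho$, and $|f(x)-f(y)|\le f(|x-y|)$. So each $J(T)$ changes by at most $\rho f(\delta)$. By (V.2), the conclusion of Theorem 2(2) persists if
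$$2\rho f(\delta)<\min(\lambda-\lambda_-,\lambda_+-\lambda).$$
For continuous $p$ and $X$ of full row rank, this covers every sufficiently small perturbation of $X$.

## VI. COMPLEXITY OF LOW RANK REPRESENTATION WITH CORRUPTED SAMPLES

It remains to minimize $J$. A set function is submodular if its second differences
$$J(T\cup\{i,j\})-J(T\cup\{i\})-J(T\cup\{j\})+J(T)$$
are nonpositive for all distinct $i,j\notin T$. We use three known results.

**Lemma 7:**

(1) If $-f'$ is operator monotone on an open interval containing the spectrum of a symmetric matrix $A$, then $T\mapsto\operatorname{tr}f(A[T])$ is submodular.

(2) A submodular function given by an evaluation oracle can be minimized in strongly polynomial time.

(3) There is $\theta>0$ such that, unless P = NP, no polynomial-time algorithm finds in every cubic graph $\Gamma$ on $n$ vertices an independent set of size at least $\alpha(\Gamma)-\theta n$. Here $\alpha(\Gamma)$ is the independence number.

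*Proof:* See [9] for (1) and [18] for (2). Part (3) is the APX-hardness result of [1], combined with $\alpha(\Gamma)\ge n/4$. □

**Theorem 3:** Fix an admissible $p$.

(1) If $p$ is Loewner, then $J$ is submodular for all $X$ and $\lambda$. An exact global solution of (II.2) is thus found with polynomially many exact evaluations of $J$. Suppose also that $f$ can be evaluated at rational points to $b$ bits in time polynomial in $b$ and the input length. Then, for rational $X$ and $\lambda$, a feasible pair with objective at most $\mathrm{OPT}+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

(2) If $p$ is not Loewner, there are $c,\lambda_0>0$ with the following property. For each fixed $\lambda\in(0,\lambda_0]$, it is NP-hard to compute, from a rational $X$, a feasible pair with objective at most $(1+c)\mathrm{OPT}+c$.

*Proof of (1):* Let $\kappa=f(0+)$. Apply Lemma 7(1) to $\delta I+(1-2\delta)\Pi$ and let $\delta\downarrow0$. This shows that
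$$F(T)+\kappa\big(|T|-\operatorname{rank}X_T\big)$$
is submodular. The rank is submodular and $|T|$ is modular, so $F$ and $J$ are submodular. Lemma 7(2) and Theorem 1 give the exact statement.

For rational $X$, the matrix $\Pi[T]$ is rational and has polynomial bit length. Its rank is exactly computable. Its nonzero eigenvalues are at least $2^{-\mathrm{poly}}$ and can be approximated to any number of bits in polynomial time. By concavity, $f$ is $(1/x)$-Lipschitz on $[x,1]$. Hence we can deterministically compute rational values $\widehat J(T)$ with $|\widehat J(T)-J(T)|\le\eta$, in time polynomial in the input length and $\log(1/\eta)$.

The second differences of $\widehat J$ are at most $4\eta$, so $\widehat J(T)-2\eta|T|^2$ is exactly submodular. Its minimizer is within $2\eta(1+N^2)$ of optimal for $J$. Take $\eta=\varepsilon/(2+2N^2)$. □

*Proof of (2):* We reduce from the problem in Lemma 7(3). All constants below are chosen independently of the graph.

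Take $g$, $y_1,\dots,y_k$ and $L$ from Lemma 4. Choose $\xi\in\mathbb R^k$ with
$$\sum_i|\xi_i|=1,\qquad\gamma:=\xi^\top L\xi>0 .$$
The function $g$ is nonnegative and nonincreasing, so $g(y_i)=0$ implies $g'(y_i)=0$. If $g(y_i)$ vanished on the whole support of $\xi$, we would get $\gamma=0$. Hence $\sum_ig(y_i)|\xi_i|>0$.

*Step 1: Encoding the graph in a spectrum.* Let $\Gamma$ be a cubic graph with vertex set $V$ of size $n$, and orient its edges arbitrarily. Use $m=3kn/2$ coordinates $(e,i)$, where $e$ is an edge and $i\le k$. Let $B$ be diagonal with entry $y_i$ at $(e,i)$. For $v\in V$, define
$$z_v(e,i)=\begin{cases}\sqrt{|\xi_i|},&v\text{ is the tail of }e,\\ \operatorname{sign}(\xi_i)\sqrt{|\xi_i|},&v\text{ is the head of }e,\\0,&\text{otherwise.}\end{cases}$$
For $R\subseteq V$, put $H_R=\epsilon\sum_{v\in R}z_vz_v^\top$. The Gram matrix of the $z_v$ has absolute row sums at most six, so $\|H_R\|\le6\epsilon$.

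The quadratic term of (III.2) at $H_R$ is
$$\frac{\epsilon^2}{2}\sum_{u,v\in R}\ \sum_{\alpha,\beta}L_{i(\alpha)i(\beta)}\,(z_u\circ z_v)_\alpha(z_u\circ z_v)_\beta,$$
where $\circ$ is the entrywise product. The inner sum equals $\gamma$ if $u$ and $v$ are adjacent, $9|\xi|^\top L|\xi|$ if $u=v$, and zero otherwise. Let $e(R)$ be the number of edges inside $R$, and set
$$\Delta=\epsilon^2\gamma,\qquad\omega=\Delta+3\epsilon\sum_ig(y_i)|\xi_i|+\tfrac92\epsilon^2|\xi|^\top L|\xi|,\qquad\eta=\theta\Delta/10 .$$
Fix $\epsilon$ so small that $\omega>0$, that $\max_iy_i+6\epsilon<1$, and that the remainder in Lemma 5 is at most $\eta n$. With $J_0=\operatorname{tr}f(B)+\omega n$, we obtain for every $R$
$$\Big|\operatorname{tr}f(B+H_R)+\omega(n-|R|)-J_0+\Delta\big(|R|-e(R)\big)\Big|\le\eta n. \tag{VI.1}$$

*Step 2: Constructing the data.* The matrix
$$A=\big(\,B^{1/2},\ \ (\sqrt\epsilon\,z_v)_{v\in V},\ \ (I-B-H_V)^{1/2}\,\big)$$
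satisfies $AA^\top=I$. Call its three groups of columns background, vertex and filler columns.

For any fixed $\delta\in(0,1)$, a rational $\widetilde A$ with $\|\widetilde A-A\|\le\delta$ can be computed in polynomial time. To do so, replace the square root in the last block by a fixed rational polynomial that approximates it uniformly on $[0,1]$. Then replace the finitely many constants $\sqrt{y_i}$ and $\sqrt{\epsilon|\xi_i|}$ by fixed nearby rationals. The errors are uniform in $n$, because the first two blocks have boundedly many nonzero entries in each row and column.

The matrix $\widehat A=(\widetilde A\widetilde A^\top)^{-1/2}\widetilde A$ satisfies $\|\widehat A-A\|\le2\delta$. Let $\Phi(R)$ be the value of $\mathcal P$ on its background columns together with the vertex columns in $R$. The corresponding submatrix of $A$ has $m$ singular values in $[\min_i\sqrt{y_i},1]$, and each moves by at most $2\delta$. Since $p$ is uniformly continuous near this interval, we can fix $\delta$ so that
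$$|\Phi(R)-\operatorname{tr}f(B+H_R)|\le\eta n\quad\text{for all }R. \tag{VI.2}$$

Put $n_1=\lceil\lambda^{-1/2}\rceil$ and $n_2=\lceil(\omega/\lambda)^{1/2}\rceil$. There is $\lambda_0>0$ such that every $\lambda\le\lambda_0$ satisfies
$$\lambda n_1^2\ge1,\qquad|\lambda n_2^2-\omega|\le\eta,\qquad\lambda m\le\eta n. \tag{VI.3}$$
Form $X$ from $\widetilde A$ by replacing each background column $a$ with $n_1^2$ copies of $a/n_1$, and each vertex column $a$ with $n_2^2$ copies of $a/n_2$. Keep each filler column once. Then $XX^\top=\widetilde A\widetilde A^\top$.

If $T$ contains a fraction $t_j$ of the $\nu_j$ copies of column $j$, then
$$J(T)=\operatorname{tr}f\Big(\sum_jt_j\widehat a_j\widehat a_j^\top\Big)+\lambda\sum_j\nu_j(1-t_j), \tag{VI.4}$$
where $\widehat a_j$ are the columns of $\widehat A$.

*Step 3: Comparing the two problems.* Select all background copies, all copies of the vertices in a maximum independent set, and no filler. By (VI.1)–(VI.3),
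$$\mathrm{OPT}\le J_0-\Delta\,\alpha(\Gamma)+4\eta n. \tag{VI.5}$$

Next suppose that all $t_j$ are zero or one, and let $R$ be the set of selected vertices. Adding a missing background group is a rank-one update. By eigenvalue interlacing, it raises the trace in (VI.4) by at most $f(1)=1$, while it saves $\lambda n_1^2\ge1$. So we may add all background groups without increasing $J$. Dropping the filler terms from both sums in (VI.4) cannot increase the value either. Hence
$$J(T)\ge\Phi(R)+\lambda n_2^2(n-|R|)\ge J_0-\Delta\big(|R|-e(R)\big)-3\eta n .$$

For general $T$, the right side of (VI.4) is concave in $(t_j)$ by Lemma 1. Replace the $t_j$ by independent Bernoulli variables with the same means. Jensen's inequality gives
$$J(T)\ge J_0-\Delta\,\psi(t)-3\eta n,\qquad\psi(t)=\sum_{v\in V}t_v-\sum_{\{u,v\}\text{ edge}}t_ut_v. \tag{VI.6}$$

Now take $c=\eta/(3k)$. Since $\mathrm{OPT}\le J([N])=m$, a pair with objective at most $(1+c)\mathrm{OPT}+c$ is within $\eta n$ of optimal. By (IV.3), the zero columns of its error matrix form a set $T$ with $J(T)\le\mathrm{OPT}+\eta n$. Then (VI.5) and (VI.6) give
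$$\psi(t)\ge\alpha(\Gamma)-8\eta n/\Delta\ge\alpha(\Gamma)-\theta n .$$
The function $\psi$ is affine in each coordinate. Rounding one coordinate at a time produces $R$ with $|R|-e(R)\ge\psi(t)$. Deleting one endpoint of each edge inside $R$ leaves an independent set of size at least $\alpha(\Gamma)-\theta n$.

The reduction uses finitely many fixed rational constants and never evaluates $p$, so it runs in polynomial time. □

For a Loewner penalty, we obtain the following procedure.

**Algorithm Formulation**

**Input:** The data $X$ and the parameter $\lambda$.

1. Compute $\Pi=X^+X$.
2. Minimize the submodular function $J(T)=\operatorname{tr}f(\Pi[T])+\lambda(N-|T|)$.
3. Set $C=\Pi D_T$ and $E=X-XC$.
4. Form the affinity $|C^+C|$ on $T$, with absolute values taken entrywise.

**Output:** A global solution $(C,E)$, the rejected samples $[N]\setminus T$, and an affinity for spectral clustering.

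The corrupted model of [13] uses the unknown clean matrix as its dictionary. Our results also settle its version with sample errors.

**Corollary 3:** Let $p$ be any admissible penalty, and consider
$$\min\ \tfrac12\|G\|_F^2+\lambda_1\mathcal P(C)+\lambda_2\|E\|_{2,0}\quad s.t.\quad X=Y+G+E,\ \ Y=YC. \tag{VI.7}$$
With the constraint $G=0$, this problem is exactly solvable in polynomial time for rational inputs. With $G$ free, it is NP-hard for each fixed $\lambda_1\in(0,\frac12)$ and each sufficiently small fixed $\lambda_2>0$.

*Proof:* By (IV.3) applied to $Y$, the minimum of $\mathcal P(C)$ under $Y=YC$ is $\operatorname{rank}Y$, attained at $\Pi(Y)$. If $E$ vanishes on $T$, it is optimal to let $Y$ and $G$ vanish outside $T$.

For $G=0$, this leaves the submodular function $\lambda_1\operatorname{rank}X_T+\lambda_2(N-|T|)$.

For free $G$, the Eckart–Young theorem leaves
$$\lambda_1\operatorname{tr}\widetilde f(X_TX_T^\top)+\lambda_2(N-|T|),\qquad\widetilde f(x)=\min\{x/(2\lambda_1),1\}.$$
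The function $\widetilde f$ is concave, bounded by $\widetilde f(1)=1$, and has a corner in $(0,1)$. The proof of Theorem 3(2) applies with $\widetilde f$ in place of $f$ and $\widetilde A$ in place of $\widehat A$. □

## VII. EXAMPLES

This section applies the theorems to specific penalties and to a small data set. We report no numerical experiments.

### A. CLASSIFICATION OF THE USUAL PENALTIES

Since $f'(w^2)=p'(w)/(2w)$, Lemma 3 shows that $p$ is Loewner exactly when $p'(w)/w$ continues analytically from $(0,1)$ to the open first quadrant with nonpositive imaginary part. Up to positive factors, this quotient is $w^{q-2}$ for $t^q$ with $q>0$, $1/(w+aw^2)$ for $\log(1+at)$, and $1/(1+aw^2)$ for $\log(1+at^2)$. All three pass the test, and so does the rank.

**Lemma 8:** An admissible $p$ that is bounded, real analytic and nonconstant on $(0,\infty)$ is not Loewner.

*Proof:* Suppose that it is. By the identity theorem, the continuation in Lemma 3(c) agrees with $-f'$ along all of $(0,\infty)$. Hence $-f'$ is operator monotone on $(0,\infty)$.

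The function $f'$ is analytic, nonnegative, nonincreasing and not identically zero, so it is positive. Thus $1/f'$ is positive and operator monotone on $(0,\infty)$, and therefore concave [3, Theorem V.2.5]. It follows that $f'(x)\ge c/(1+x)$ for some $c>0$. This contradicts the boundedness of $f$. □

A piecewise polynomial penalty with a breakpoint in $(0,1)$ is not analytic there, so it is not Loewner. Without such a breakpoint, the MCP, SCAD and capped $\ell_1$ penalties equal $at-bt^2$ on $[0,1]$, with $a>0$ and $b\ge0$. The quotient $a/w-2b$ then passes the test. Table 1 records the outcome, which covers every family tabulated in [13].

**TABLE 1.** Complexity of (II.2) in the sense of Theorem 3, for fixed rational parameters and $a>0$. Penalties are listed before normalization.

| Penalty $p(t)$ | Complexity |
|---|---|
| $t^q$, $0\le q\le2$ | polynomial |
| $\log(1+at)$, $\log(1+at^2)$ | polynomial |
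| $at/(1+at)$ (fraction function, transformed $\ell_1$) | NP-hard |
| $\tanh(at)$, $1-e^{-at}$ | NP-hard |
| MCP, SCAD, capped $\ell_1$, with a breakpoint in $(0,1)$ | NP-hard |
| MCP, SCAD, capped $\ell_1$, with no breakpoint in $(0,1)$ | polynomial |

The penalties in the first two rows are also geometrically convex, so both Theorem 2(2) and Theorem 3(1) apply to them.

### B. A STRICT GAIN FROM NONCONVEXITY

Take three inliers equal to $e_1$ and two outliers $4e_2$ and $e_2$. For $p=t^q$, formula (V.1) gives
$$\lambda_-=\tfrac13,\qquad\lambda_+=\min\{\tfrac12,\,17^{-q/2}\}.$$
By Theorem 2(3), the nuclear norm in (II.2) identifies the outliers for no value of $\lambda$, because $17^{-1/2}<\frac13$. No threshold on the diagonal $(\frac13,\frac13,\frac13,\frac{16}{17},\frac1{17})$ of $\Pi$ separates them either. The penalty $t^{1/2}$ succeeds for every $\lambda\in(\frac13,17^{-1/4})$.

## VIII. CONCLUSION

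We extended the closed-form solution of quasi-rank minimization from clean data to the model that counts corrupted samples. For a parameter in an explicit interval, the global optimum rejects exactly the outliers and, for independent subspaces, yields a block-diagonal affinity. Unlike the clean problem, this model distinguishes the penalties. Among efficiently evaluable admissible penalties, and assuming P ≠ NP, it can be solved to arbitrary accuracy in polynomial time for all data and parameters exactly when $-f'$ is operator monotone on $(0,1)$.
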